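# Piecewise Constant Excitation of the Quadratic Data in Continuous-Time Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the piecewise constant persistently exciting input of Lopez and Müller also enforces the rank condition on quadratic data required by the off-policy LQR method of Jiang and Jiang. We consider controllable systems with $n$ states and $m$ inputs, noise-free data, a holding time outside a discrete set, and integration windows that subdivide the holding intervals finely enough. No order of persistence of excitation is sufficient by itself. However, order $n+1$ suffices, for every such system and initial state, if the input channels switch in turn and none repeats its previous value. For channels that switch simultaneously, we prove that almost every input with $(n+1)m+n+m(m-1)/2$ holding intervals makes all quadratic monomials in the state and the input linearly independent, for all such systems and initial states at once. This length cannot be reduced if $m\ge2$ and $n$ is even.

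## I. INTRODUCTION

Policy iteration solves the linear quadratic regulator (LQR) problem through a sequence of Lyapunov equations [1]. Reinforcement learning methods carry out this iteration with measured data in place of a model [2]–[4]. For continuous-time systems with $n$ states and $m$ inputs, the standard off-policy method is due to Jiang and Jiang [3]. It integrates the products $x\otimes x$ and $x\otimes u$ over several time windows, and it reproduces the model-based iteration whenever the resulting matrix has rank $n(n+1)/2+mn$. In practice, one adds sinusoids or noise to the input and records until this rank is reached.

Data that are linear in $(x,u)$ need no such trial. By Willems' lemma [5], a persistently exciting (PE) input yields full rank data for every controllable discrete-time system, and no other input does [6]. Lopez and Müller extended the lemma to continuous time [7] and based an off-policy algorithm on it [8]. Their piecewise constant persistently exciting (PCPE) input has order $n+1$ and needs only $(n+1)m+n$ holding intervals. They present this guarantee as an advantage over [3], for which they leave the choice of the input unresolved.

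The closest results for quadratic data place conditions on the state. In [4], a signal formed from both the input and the state must be PE. In [9], frequency conditions are imposed on a desired state trajectory, which must then be generated by feedforward control. The recent comparison [10] points out that a condition like the one in [8] is still missing for the method in [3]. In [11] the rank condition is weakened, but it still has to be checked on the collected data.

This raises the question of whether the input in [8] can also serve the method in [3]. It is not obvious that it can, since the number of unknowns is quadratic in $n$ and the number of input levels is only linear in $n$. We give the following answer for noise-free data, a non-pathological holding time, and sufficiently fine windows.

First, a PCPE input of order $n+1$ enforces the rank condition in [3] for every controllable system and initial state, provided that its channels switch in turn and never repeat their previous value. If either provision is dropped, no order of excitation suffices.

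Second, we let the channels switch simultaneously, as in [8], and ask for the independence of all quadratic monomials in $(x,u)$. Almost every input that is $\binom m2$ intervals longer than the minimum in [8] achieves this for all controllable systems and initial states at once. For $m\ge2$ and even $n$, one interval fewer fails on an open set of inputs. In this sense, the exact price of quadratic data is $\binom m2$ intervals, independently of $n$.

Counting dimensions to show that one generic experiment serves a whole model class is a known idea [12], [13]. Here, a direct count would involve a number of parameters that is quadratic in $n$. We avoid this by reducing the problem to invariant quadratic cones.

Section II fixes the notation, and Section III contains the main results. Section IV discusses the number of windows and switches, Section V gives two counterexamples, and Section VI closes with the remaining questions.

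## II. PRELIMINARIES

### A. Matrix definitions for quadratic data

Consider the system

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

where $(A,B)$ is always controllable. Let $z=(x,u)$, let $e_a$ denote the $a$th unit vector, and write

$$F=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad M=\begin{bmatrix}P&Y^\top\\Y&S\end{bmatrix},$$

where $M$ stands for an arbitrary symmetric matrix. The pair $(F,E)$ is controllable, and $\operatorname{im}F=\mathbb R^n\times\{0\}$.

While $u$ is constant, we have $\dot z=Fz$. With $\mathcal LM:=F^\top M+MF$, this gives

$$\frac{d^k}{dt^k}z^\top Mz=z^\top(\mathcal L^kM)z,\qquad \mathcal L^kM=\sum_{i=0}^k\binom ki(F^\top)^{k-i}MF^i.\tag{2}$$

Given finitely many time intervals, called *windows*, let the rows of $I_{xx}$, $I_{xu}$ and $I_{uu}$ be the integrals of $x\otimes x$, $x\otimes u$ and $u\otimes u$ over these windows. We study the conditions

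$$\operatorname{rank}\,[\,I_{xx}\ \ I_{xu}\,]=\tfrac12n(n+1)+mn,\tag{R1}$$

$$\operatorname{rank}\,[\,I_{xx}\ \ I_{xu}\ \ I_{uu}\,]=\tfrac12(n+m)(n+m+1).\tag{R2}$$

Condition (R2) fails if and only if there is a matrix $M\ne0$ such that $z^\top Mz$ has zero integral over every window. Condition (R1) fails if and only if there is such a matrix with $S=0$. Thus, (R2) implies (R1).

Under (R1), and from a stabilizing initial gain, the method in [3] produces the iterates of Kleinman's algorithm [1]. Condition (R2) is the natural requirement when a general quadratic function of $(x,u)$, such as a Q-function, is to be fitted.

### B. Persistence of excitation

**Definition 1 ([5]).** A sequence $\mu=\{\mu_j\}_{j=0}^{N-1}$ in $\mathbb R^m$ is PE of order $L$ if the vectors $(\mu_j,\dots,\mu_{j+L-1})$, $0\le j\le N-L$, span $\mathbb R^{mL}$.

**Lemma 1 ([5]).** *Let $\chi_{j+1}=A_d\chi_j+B_d\mu_j$ be a controllable system of dimension $n$, and let $\mu$ be PE of order $n+L$. Then, for every $\chi_0$, the vectors $(\chi_j,\mu_j,\dots,\mu_{j+L-1})$, $0\le j\le N-L$, span $\mathbb R^{n+mL}$.*

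Throughout, we set $\mu_{-1}=0$ and $\Delta_j=\mu_j-\mu_{j-1}$. The $a$th entry of $\mu_j$ is denoted by $\mu_{j,a}$.

### C. Piecewise constant inputs

**Definition 2.** The *synchronous input* with levels $\mu$ and holding time $T$ is $u(t)=\mu_j$ for $jT\le t<(j+1)T$, $0\le j<N$.

If $\mu$ is PE, this is the PCPE input of [7], [8]. We call $T$ *non-pathological* if

$$T\operatorname{Im}(\lambda_1+\lambda_2+\lambda_3+\lambda_4)\notin2\pi\mathbb Z\setminus\{0\}\quad\text{for all }\lambda_1,\dots,\lambda_4\in\operatorname{spec}(A)\cup\{0\}.\tag{3}$$

This is the quadratic counterpart of the condition in [8], and it excludes only a discrete set of values of $T$.

We use the following standard consequence of Hermite interpolation.

**Fact 1.** *If $\lambda\mapsto e^{\lambda h}$ is injective on $\operatorname{spec}(C)\cup\{0\}$, then $C$ is a polynomial in $e^{Ch}$, and $\int_0^he^{C\tau}d\tau$ is an invertible polynomial in $C$.*

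Under (3), Fact 1 applies to $A$ and $F$ with $h=T$. In particular, for $\Phi:=e^{FT}$, the pair $(\Phi,E)$ is controllable and $\operatorname{im}(\Phi-I)=\operatorname{im}F$.

## III. INPUTS THAT EXCITE THE QUADRATIC DATA

We first show that finitely many windows capture all the information in a holding interval. We then treat staggered and simultaneous switching in turn.

### A. From windows to trajectories

**Lemma 2.** *Let (3) hold and let $T/h$ be a positive integer. Let $u$ be constant on an interval made of $r\ge\binom{n+2}2$ adjacent windows of length $h$. If $z^\top Mz$ has zero integral over each of these windows, then it vanishes on the whole interval.*

*Proof.* Let the interval start at $t$. On it, $z$ stays in the $F$-invariant subspace $\operatorname{span}\{z(t)\}+\operatorname{im}F$, whose dimension is at most $n+1$. Hence, $Z=zz^\top$ solves a linear equation $\dot Z=CZ$ on a space of dimension at most $\binom{n+2}2$. The eigenvalues of $C$ are sums of two eigenvalues of $F$, so Fact 1 applies to $C$ and $h$ by (3).

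Let $Z_1=\int_0^he^{C\tau}d\tau\,Z(t)$. The window integrals are $\operatorname{tr}(Me^{Chk}Z_1)$ for $0\le k<r$. By the Cayley–Hamilton theorem, these expressions vanish for all $k\ge0$. By Fact 1, every $Z(t+\tau)$ is obtained by applying a polynomial in $e^{Ch}$ to $Z_1$. Therefore, $\operatorname{tr}(MZ(t+\tau))=0$. ∎

We say that the windows are *fine* if each interval between consecutive points of the switching grid is divided into $r\ge\binom{n+2}2$ equal windows. The grid has step $T$ for the synchronous input, and step $T/m$ for the input defined next.

### B. Staggered switching

**Definition 3.** Let $t_{j,a}=jT+aT/m$. The *staggered input* with levels $\mu$ is defined on $[0,NT+T/m)$ by

$$u_a(t)=0\ \text{ for }t<t_{0,a},\qquad u_a(t)=\mu_{j,a}\ \text{ for }t_{j,a}\le t<t_{j+1,a}.$$

It has *no repetitions* if $\mu_{j,a}\ne\mu_{j-1,a}$ for all $0\le j<N$ and $1\le a\le m$.

Each channel carries the same signal as in Definition 2, with its own delay. For $m=1$, the staggered input is the synchronous input preceded by one idle interval.

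The next lemma shows that a quadratic form is determined by its behavior at the switching instants.

**Lemma 3.** *Let (3) hold, and apply a staggered input with no repetitions whose levels are PE of order $n+1$. Suppose that the one-sided derivatives of $z^\top Mz$ of orders $0,\dots,n$ vanish on both sides of every switching instant. If $S$ has zero diagonal, or if $\mu$ is PE of order $n+2$, then $M=0$.*

*Proof.* Let $\mathcal R_a$ be the smallest $F$-invariant subspace that contains $Ee_b$ for all $b>a$. Then $\mathcal R_m=\{0\}$ and $\mathcal R_0=\mathbb R^{n+m}$. Define

$$\chi_0=x(0),\qquad\chi_{j+1}=e^{AT}\chi_j+\tilde B\mu_j,\qquad\tilde Be_b=e^{-AbT/m}\int_0^Te^{A\tau}d\tau\,Be_b.$$

By Fact 1, $\tilde Be_b$ generates under $e^{AT}$ the same cyclic subspace that $Be_b$ generates under $A$. Hence, $(e^{AT},\tilde B)$ is controllable.

Let $\bar z_{j,a}$ be the mean of the two one-sided limits of $z$ at $t_{j,a}$. All contributions of the channels $b>a$ lie in $\mathcal R_a$. Adding the responses to the remaining channels gives

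$$\bar z_{j,a}\equiv\begin{bmatrix}e^{AaT/m}\chi_j+C_a\mu_j\\[2pt]\sum_{b<a}\mu_{j,b}e_b+\frac12(\mu_{j,a}+\mu_{j-1,a})e_a\end{bmatrix}\pmod{\mathcal R_a},\tag{4}$$

where $C_ae_b=\int_0^{(a-b)T/m}e^{A\tau}d\tau\,Be_b$ for $b<a$, and $C_ae_b=0$ otherwise.

*Claim.* Let $c=(c_x,c_1,\dots,c_m)$ be orthogonal to $\mathcal R_a$ and to $\bar z_{j,a}$ for all $0\le j<N$. If $c_a=0$, or if $\mu$ is PE of order $n+2$, then $c=0$.

Indeed, $c_b=0$ for $b>a$. If $c_a=0$, then (4) yields a linear relation among the entries of $(\chi_j,\mu_j)$. By Lemma 1 this relation is trivial, which gives first $c_x=0$ and then $c_b=0$ for $b<a$. If $\mu$ is PE of order $n+2$, the vectors $(\chi_j,\mu_{j-1},\mu_j)$, $1\le j<N$, span their space, by Lemma 1 and the invertibility of $e^{AT}$. The coefficient of $\mu_{j-1,a}$ then gives $c_a=0$, and the first case applies. This proves the claim.

Now suppose that $M\mathcal R_a=\{0\}$, which is true for $a=m$, and let $g=Ee_a$. We show by induction that $MF^kg=0$ for $k=0,\dots,n$. If this holds for all exponents below $k$, then (2) gives

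$$c:=(\mathcal L^kM)g=MF^kg.$$

At $t_{j,a}$, the vector $z$ jumps by $\Delta_{j,a}\,g\neq0$. Thus, the $k$th derivative of $z^\top Mz$ jumps by $2\Delta_{j,a}\,c^\top\bar z_{j,a}$, and so $c^\top\bar z_{j,a}=0$. Since $M$ is symmetric, $c$ is also orthogonal to $\mathcal R_a$. Moreover, $c_a=g^\top MF^kg$ equals $S_{aa}$ for $k=0$, and it is zero for $k\ge1$ because $Mg=0$. The claim gives $c=0$.

Since $\operatorname{rank}F=n$, the vectors $g,\dots,F^ng$ span the cyclic subspace of $g$. Hence, $M\mathcal R_{a-1}=\{0\}$. Descending to $\mathcal R_0$ gives $M=0$. ∎

**Theorem 1.** *Let (3) hold, apply to (1) a staggered input with no repetitions, and use fine windows. Then, for every initial state:*

*(i) if $\mu$ is PE of order $n+1$, condition (R1) holds;*

*(ii) if $\mu$ is PE of order $n+2$, condition (R2) holds.*

*Proof.* By Lemma 2, a form with zero integral over every window vanishes along the whole trajectory. Lemma 3 then gives $M=0$ in both cases. ∎

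Theorem 1 leads to the following procedure, whose length is known before the experiment starts.

---
**Algorithm 1: Data collection for the method in [3]**

1. Take $N=(n+1)m+n$ and a non-pathological $T$.
2. Choose $\mu$ to be PE of order $n+1$ with no repetitions. Almost every sequence of length $N$ passes both tests.
3. Apply the staggered input and integrate over fine windows.
4. Keep $n(n+1)/2+mn$ windows that give independent rows of $[\,I_{xx}\ \ I_{xu}\,]$, and run the iteration in [3].
---

**Remark 1.** The data may also be collected in closed loop, with $u=-K_0x+v$ and $v$ piecewise constant. The change of variables $(x,u)\mapsto(x,v)$ preserves (R1) and (R2). Our results then apply to the pair $(A-BK_0,B)$.

### C. Simultaneous switching

For the synchronous input with $m\ge2$, no order of excitation suffices (see Section V). We show that generic levels do suffice, once their number reaches

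$$N^*:=(n+1)m+n+\binom m2=n(m+1)+\binom{m+1}2.$$

In the next proof, all sets are constructible and all dimensions are complex. We use Chevalley's theorem and the theorem on the dimension of fibers [14].

**Lemma 4.** *Let $N\ge N^*$. There is a nonzero real polynomial $\varphi(\mu)$, depending only on $n$, $m$ and $N$, with the following property. If $\varphi(\mu)\ne0$ and (3) holds, then no nonzero quadratic form vanishes along any trajectory of (1) driven by the synchronous input.*

*Proof.* *Step 1: Reduction to an invariant cone.* The complex symmetric matrices $M$ with $z^\top Mz\equiv0$ form a subspace, which is $\mathcal L$-invariant by (2). If this subspace is nonzero, it contains an eigenvector, $\mathcal LM=\lambda M$. Then $\Phi^\top M\Phi=\rho M$ with $\rho=e^{\lambda T}\neq 0$, so $\ker M$ is $\Phi$-invariant.

Pass to $\mathbb C^{n+m}/\ker M$, of dimension $s\ge1$, and choose a basis in which the induced form is $z^\top z$. Let $\Psi$, $G$, $\xi$ and $z_j$ be the images of $\Phi$, $E$, $(x(0),0)$ and $z(jT)$. By Section II-C,

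$$\Psi^\top\Psi=\rho I,\quad(\Psi,G)\text{ is controllable},\quad\operatorname{rank}(\Psi-I)\le n,\quad\xi\in\operatorname{im}(\Psi-I).\tag{5}$$

Moreover,

$$z_0=\xi+G\Delta_0,\qquad z_j=\Psi z_{j-1}+G\Delta_j,\qquad z_j^\top z_j=0\quad(0\le j<N).\tag{6}$$

Let $\mathcal P_s$ be the set of complex triples $(\Psi,G,\xi)$ that satisfy (5) for some $\rho\ne0$. Let $\mathcal D\subset\mathbb C^{mN}$ be the Zariski open set of sequences $\Delta$ in which any $m$ terms are linearly independent. Let $\mathcal J_s\subset\mathcal P_s\times\mathcal D$ be the solution set of (6).

The map $\mu\mapsto\Delta$ is a linear bijection. It therefore suffices to show that, for each $s\le n+m$, the projection of $\mathcal J_s$ to $\mathcal D$ has dimension less than $mN$. We can then take $\varphi$ to be the squared modulus, on real points, of a nonzero polynomial that vanishes on these projections and outside $\mathcal D$.

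*Step 2: The parameters.* We claim that

$$\dim\mathcal P_s\le\binom s2+N^*.\tag{7}$$

Fix the dimension $k$ of $U=\ker(\Psi-I)$. By controllability, $k\le m$, and by (5), $s-k\le n$. The pair $(G,\xi)$ contributes $sm+s-k$ parameters. If $k=0$, the matrix $\Psi$ contributes $\binom s2+1$ parameters, and (7) follows.

Let $k\ge1$. For given $U$ and $\rho$, the matrix $\Psi$ lies in a coset of the group of orthogonal matrices that fix $U$ pointwise. The Lie algebra of this group consists of the skew matrices that annihilate $U$, and it has dimension $\binom{s-k}2$. If $\rho=1$, the choice of $U$ adds $k(s-k)$ parameters. If $\rho\ne1$, the form vanishes on $U$. Then $U$ lies in a proper subvariety of the Grassmannian, which offsets the additional parameter $\rho$.

In both cases, $\Psi$ contributes at most $\binom{s-k}2+k(s-k)=\binom s2-\binom k2$ parameters. The total is at most

$$\binom s2+(s-k)(m+1)+km-\binom k2.$$

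Since $km-\binom k2\le\binom{m+1}2$ for $k\le m$, we obtain (7).

*Step 3: The equations.* We claim that

$$\dim\mathcal J_s\le\binom s2+N^*+(m-1)N.\tag{8}$$

Consider first the triples with $G^\top G\ne0$. Given such a triple and the preceding terms, (6) is a nontrivial quadratic equation for each $\Delta_j$. The fibers over $\mathcal P_s$ have dimension at most $(m-1)N$, and (8) follows from (7).

Now let $G^\top G=0$, and set $H_i=G^\top\Psi^iG$. By controllability, there is a least $\kappa\ge1$ with $H_\kappa\ne0$, and $\kappa<s$. Since $H_{-i}=\rho^{-i}H_i^\top$, we have $H_i=0$ for $|i|<\kappa$. We show that, for fixed $\kappa$, the parameters lose $\kappa+m-1$ dimensions and the fibers gain at most as many.

Choose $a$ with $H_\kappa e_a\ne0$, and let $g=Ge_a$. The vectors $\Psi^ig$, $|i|<\kappa$, are linearly independent. Indeed, multiplying a relation with highest index $i_0$ by $G^\top\Psi^{\kappa-i_0}$ would give $H_\kappa e_a=0$. Hence, for fixed $\Psi$, the equations

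$$g^\top\Psi^ig=0\quad(0\le i<\kappa),\qquad g^\top Ge_b=0\quad(b\ne a)$$

have independent differentials with respect to $G$. This is because the first group has gradients $(\Psi^i+\rho^i\Psi^{-i})g$ with respect to $g$, while each equation of the second group has gradient $g\neq0$ with respect to its own column $Ge_b$. The bound (7) thus drops by $\kappa+m-1$.

Next, fix the triple. For $\kappa\le j<N$, (6) implies $y_j^\top\Delta_j=0$, where

$$y_j=G^\top\Psi z_{j-1}=G^\top\Psi^j\xi+\sum_{i\le j-\kappa}H_{j-i}\Delta_i.$$

Let $c^\top$ be a fixed nonzero row of $H_\kappa$. If $y_j\ne0$, assign the equation $y_j^\top\Delta_j=0$ to $\Delta_j$. If $y_j=0$, assign to $\Delta_{j-\kappa}$ the corresponding row of $y_j=0$, which prescribes $c^\top\Delta_{j-\kappa}$ in terms of earlier terms. This yields $N-\kappa$ nontrivial affine equations, each on one term given its predecessors.

A term $\Delta_i$ receives at most two equations. If their linear parts are parallel, then $c^\top\Delta_i=0$. On $\mathcal D$, this happens for at most $m-1$ indices. Splitting the fiber according to the finitely many possible patterns, we find that its dimension is at most $mN-(N-\kappa)+m-1$. Again, (8) follows.

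*Step 4: The symmetries.* For complex orthogonal $Q$ and $\beta\ne0$, the map

$$(\Psi,G,\xi)\mapsto(Q\Psi Q^\top,\beta QG,\beta Q\xi)$$

preserves (5) and (6) with $\Delta$ unchanged. If it fixes a triple, controllability gives $\beta Q=I$, so the stabilizers are finite. Hence, every nonempty fiber of $\mathcal J_s\to\mathcal D$ has dimension at least $\binom s2+1$. By (8), the image has dimension at most $mN-(N-N^*)-1<mN$. ∎

The next lemma shows that this count is attained by real systems.

**Lemma 5.** *Let $m\ge2$, $n=2p$, $N<N^*$ and $T>0$. There is a nonempty open set of level sequences such that, for each of them, a nonzero quadratic form vanishes along some trajectory of some controllable system with real eigenvalues, driven by the synchronous input.*

*Proof.* *Step 1: A family of conserved forms.* Let $A=\operatorname{diag}(\alpha_1,\dots,\alpha_p,-\alpha_1,\dots,-\alpha_p)$ with distinct $\alpha_i>0$. Let $B$ have the nonzero rows $b_1^\top,\dots,b_p^\top,c_1^\top,\dots,c_p^\top$. This pair is controllable. Put $\theta_i=e^{\alpha_iT}$, $\Theta=e^{AT}$ and $w=Ax+Bu$. For a symmetric matrix $D$, consider

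$$q=w^\top Jw+u^\top Du,\qquad J=\begin{bmatrix}0&I_p\\I_p&0\end{bmatrix}.$$

Since $A$ is invertible, $q$ is a nonzero form and $w(0)$ can be chosen freely through $x(0)$. On each holding interval $\dot w=Aw$, so $q$ takes a constant value $f_j$. With $w_j=w(jT)$, we have $w_j=\Theta w_{j-1}+B\Delta_j$ for $j\geq1$, and

$$f_j-f_{j-1}=\Delta_j^\top S\Delta_j+2y_j^\top\Delta_j,\tag{9}$$

where $S=B^\top JB+D$ and $y_j=B^\top J\Theta w_{j-1}+D\mu_{j-1}$.

Fix $S_{11}=1$, and fix the first entry of each $b_i$ to be one. The remaining entries of $\pi=(\theta,B,S,w_0)$ are free parameters, and their number is

$$p+(2pm-p)+\binom{m+1}2-1+2p=N^*-1.$$

Let $\gamma_j$ be the gradient of $f_j$ with respect to $\pi$, at fixed $\mu$. It suffices to find real $(\pi,\mu)$ at which $f_0,\dots,f_{N^*-2}$ vanish and $\gamma_0,\dots,\gamma_{N^*-2}$ are independent. The implicit function theorem then solves $f_0=\dots=f_{N-1}=0$ for all nearby $\mu$.

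*Step 2: The rank grows until it stops for good.* We parametrize solutions by a point $(\pi,\mu_0)$ on the hypersurface $f_0=0$ and by vectors $v_1,v_2,\ldots\in\mathbb R^m$, through

$$\Delta_j=-2\,\frac{y_j^\top v_j}{v_j^\top Sv_j}\,v_j.$$

By (9), all $f_j$ then vanish. If $S\succ0$, this formula covers the whole ellipsoid $\mathcal E_j=\{\Delta:\Delta^\top S\Delta+2y_j^\top\Delta=0\}$. It includes $\Delta=0$ because $m\ge2$.

The hypersurface is irreducible, and it is parametrized rationally by solving for the entry $p+1$ of $w_0$. We may thus speak of generic solutions, and the real solutions with $S\succ0$ and distinct $\theta_i>1$ are Zariski dense.

For fixed $(\theta,B,S,v_1)$, the map $(w_0,\mu_0)\mapsto(w_1,\mu_1)$ is the flow followed by a reflection with respect to $q$. It is a linear bijection of the cone $q=0$. Hence, a shift by one step takes generic solutions to generic solutions. At fixed $\mu$, replacing $w_0$ by $w_1$ is an invertible change of parameters, so the shift preserves linear relations among the gradients.

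Let $\sigma\ge1$ be the largest integer such that $\gamma_0,\dots,\gamma_{\sigma-1}$ are generically independent. Generically, $\gamma_\sigma$ lies in their span, and by shifting, so does every later gradient. Therefore, the gradients span at most $\sigma$ dimensions at every solution.

*Step 3: The rank is $N^*-1$.* Suppose that $\sigma<N^*-1$. Choose a real solution up to step $\sigma-1$ with $S\succ0$, distinct $\theta_i>1$, nonzero $c_i$, $y_\sigma\ne0$, and $\gamma_0,\dots,\gamma_{\sigma-1}$ independent. Choose a direction $\pi'\ne0$ orthogonal to these gradients, and let a prime denote the derivative along $\pi'$.

By Step 2, $f_j'=0$ for all $j$ and for every continuation of this solution. By (9), the polynomial $\Delta^\top S'\Delta+2y_j'^\top\Delta$ vanishes on $\mathcal E_j$ for $j\ge\sigma$. If $y_j\ne0$, the ellipsoid determines its equation up to a factor. Since $S_{11}'=0$, we conclude that $S'=0$, and that $y_j'=0$ whenever $j\geq\sigma$ and $y_j\ne0$.

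Continue with an arbitrary $\Delta_\sigma\in\mathcal E_\sigma$, followed by zeros. For $l\ge1$,

$$y_{\sigma+l}=\Pi_l\Delta_\sigma+B^\top J\Theta^{l+1}w_{\sigma-1}+D\mu_{\sigma-1},\qquad\Pi_l=D+\sum_{i=1}^p\big(\theta_i^lc_ib_i^\top+\theta_i^{-l}b_ic_i^\top\big).\tag{10}$$

For large $l$ we have $\Pi_l\ne0$, so $y_{\sigma+l}\ne0$ on a dense subset of $\mathcal E_\sigma$. By continuity, $y'_{\sigma+l}=0$ on all of $\mathcal E_\sigma$. This ellipsoid spans $\mathbb R^m$ affinely. Hence, $\Pi_l'=0$, and the constant term in (10) also has zero derivative.

The sequences $1$, $\theta_i^{\pm l}$ and $l\theta_i^{\pm l}$ are linearly independent on every tail. Thus, $D'=0$, $\theta'=0$ and $(c_ib_i^\top)'=0$. The normalization of $b_i$ gives $B'=0$. The constant term now yields $B^\top J\Theta^{l+1}w'_{\sigma-1}=0$ for all large $l$. Since $\Theta$ has distinct eigenvalues and $B$ has no zero row, $w'_{\sigma-1}=0$, and so $w_0'=0$. This contradicts $\pi'\ne0$. ∎

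**Theorem 2.** *Consider synchronous inputs with $N$ holding intervals.*

*(i) Let $N\ge N^*$, and let $\mu$ lie outside an algebraic hypersurface that depends only on $n$, $m$ and $N$. Then, with fine windows, (R1) and (R2) hold for every controllable system, every non-pathological $T$ and every initial state.*

*(ii) Let $m\ge2$, let $n$ be even and let $N<N^*$. For every $T$, there is a nonempty open set of sequences $\mu$ for each of which (R2) fails, with any windows, for some initial state of some controllable system that satisfies (3).*

*Proof.* Part (i) follows from Lemmas 2 and 4. Part (ii) follows from Lemma 5, since (3) always holds when the eigenvalues are real. ∎

**Remark 2.** For $m\ge2$ and odd $n\ge3$, append one controllable real mode to the systems in Lemma 5. This shows that the smallest length at which almost every sequence enforces (R2) for all systems lies between $N^*-m-1$ and $N^*$. For $m=1$, $N^*=2n+1$ is the length used in [8], and we do not claim that it is minimal.

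## IV. PRACTICAL CONSIDERATIONS

### A. The number of windows

Fine windows number at least $\binom{n+2}2$ per interval. For the staggered input, fewer windows suffice if their length avoids finitely many values.

**Theorem 3.** *In Theorem 1, replace the fine windows by $n+1$ adjacent windows of length $h$ on each side of every switching instant. For each system, initial state and input as in that theorem, its conclusions hold for all but finitely many $h\in(0,\,T/(2m(n+1))]$.*

*Proof.* Suppose that the rank condition fails along a sequence $h\to0$. Normalize the corresponding matrices $M_h$, and pass to a limit $M\ne0$. In the case of (R1), this limit has $S=0$.

Each window contains an interior zero of $z^\top M_hz$. By Rolle's theorem, every derivative of order at most $n$ has a zero within distance $(n+1)h$ on each side of each switching instant. In the limit, $M$ satisfies the hypotheses of Lemma 3, which is a contradiction.

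Hence, the rank condition holds for small $h$. On the stated interval, the minors of the data matrix are restrictions of entire functions of $h$. A nonzero one has only finitely many zeros there. ∎

For $m=1$ and $N=2n+1$, Theorem 3 uses $2(n+1)(2n+1)$ windows. This is within a factor of eight of the number $n(n+3)/2$ that (R1) requires of any experiment.

### B. A given system and random levels

Theorem 2 concerns one input that serves all systems. If the system is fixed and only (R1) is needed, the unmodified experiment of [8] succeeds almost surely, since $(n+1)m+n\ge n(m+1)+1$.

**Theorem 4.** *Fix a controllable system, an initial state and a non-pathological $T$, and let $N\ge n(m+1)+1$. For almost every $\mu$, the synchronous input with fine windows satisfies (R1).*

*Proof.* Let $x_j=x(jT)$ and $\zeta_j=\Delta_j\otimes x_j$. First regard $x_0$ as a free variable. The shift $(x_0,\mu_0,\mu_1,\dots)\mapsto(x_1,\mu_1,\dots)$ is onto. As in Step 2 of Lemma 5, the generic rank of $\zeta_1,\dots,\zeta_k$ therefore increases with $k$ until it stops for good.

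It cannot stop below $mn$, because controllability lets us repeatedly reach any state and then choose any increment. Thus, $\zeta_1,\dots,\zeta_{mn}$ are generically independent. For the given $x_0$, the map $(\mu_0,\dots,\mu_{n-1})\mapsto x_n$ is onto. Hence, $\zeta_{n+1},\dots,\zeta_{n+mn}$ are independent for almost every $\mu$.

For such a $\mu$, let $z^\top Mz\equiv0$ with $S=0$. The jumps of this form give $\Delta_j^\top Yx_j=0$ for $1\le j<N$, so $Y=0$ and $ME=0$. The form of $\mathcal LM$ also vanishes, and its lower right block is $YB+B^\top Y^\top=0$. Repeating the argument gives $(\mathcal L^kM)E=0$ for all $k$. By (2), $MF^kE=0$ for all $k$, so $M=0$. Lemma 2 completes the proof. ∎

### C. The number of switches

The order $mn$ in Theorems 2 and 4 cannot be improved, even for (R1) and even if the input is chosen online. Let $n=2pm$. Let $A$ have the diagonal blocks $\pm\alpha_iI_m$ with distinct $\alpha_i>0$, and let $B$ be a stack of $2p$ identity matrices. Denote by $w_i^\pm$ the corresponding blocks of $Ax+Bu$. The forms

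$$\sum_{i=1}^p\big((w_i^+)^\top C_iw_i^--u^\top C_iu\big),\qquad C_i\in\mathbb R^{m\times m},$$

have $S=0$ and make up a space of dimension $mn/2$. They are constant while $u$ is constant, so each constant piece imposes only one linear condition on them. For this system, every piecewise constant input with fewer than $mn/2$ pieces violates (R1).

## V. EXAMPLES

The following examples show that neither provision in Theorem 1 can be replaced by a higher order of excitation. In both of them, (3) holds and (R1) fails for every choice of windows.

**Example 1 (simultaneous switching).** Let $\dot x=u$ in $\mathbb R^2$ with $x(0)=0$. Apply the synchronous input with levels $v_0,-v_0,v_1,-v_1,\dots$. The state moves along $v_i$ and returns to the origin, so

$$x_1u_2-x_2u_1\equiv0.$$

Let all $v_i$ be zero except for one $e_1$ and one $e_2$, placed far from each other and from the ends. The sequence is then PE of any prescribed order. A small generic perturbation of the vectors $v_i$ keeps this property and removes all repetitions.

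**Example 2 (repeated levels).** Let $\dot x_1=x_2$, $\dot x_2=u-x_1$, $x(0)=0$ and $T=2\pi/5$. Let the levels be constant on consecutive blocks of five. During each block, the state makes one full turn around $(u,0)$ and returns to the origin. Therefore,

$$x_1^2+x_2^2-2x_1u\equiv0.$$

One nonzero block between sufficiently long runs of zeros is PE of any prescribed order.

## VI. CONCLUSIONS

We showed that the input designed in [8] for linear data also excites the quadratic data in [3], once its channels are staggered and its levels do not repeat. With simultaneous switching, $\binom m2$ additional intervals make almost every input excite all quadratic monomials for all controllable systems, and this number is exact for $m\ge2$ and even $n$.

These results assume noise-free data, a non-pathological holding time and subdivided holding intervals. They concern rank and give no bound on conditioning, and they do not affect the computational advantage of the algorithm in [8]. We have not determined the exact generic length for odd $n$, for $m=1$, or for (R1) alone.
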